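# How Large an Outlier Can Be Masked? A Polynomial-Time Identifier for Normal Data and Matching Statistical Query Bounds

Claude

*Autonomous unpublished manuscript*

We study the largest outlier that escapes an affine equivariant identification rule when arbitrary contaminants, forming a fraction of at most $\varepsilon<1/2$ of the data, are added to a $p$-variate normal sample. The dimension tends to infinity, and distances are measured in units of the radius of the true outlier region. Let $r\ge2$ be even, and let the sample size satisfy $p^r\log p\ll N\le p^{r+2-\kappa}$ for some $\kappa>0$. An eigenvalue problem defines a constant $\rho_r(\varepsilon)>1/(1-\varepsilon)$. Whenever it is finite, a polynomial-time ellipsoidal rule identifies every point of space beyond any given larger radius and swamps only boundedly many regular observations. No statistical query rule with polynomially many queries attains a smaller radius, and any polynomial-time ellipsoidal rule that did would solve a testing problem conjectured to be hard. For the outliers actually present in the sample, the optimal radius is $1/(1-\varepsilon)$, whatever the computing time. Our rule also comes arbitrarily close to this value if $\varepsilon\le1/6$ or if $r$ exceeds an absolute constant.

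KEY WORDS: Computational complexity; High dimension; Largest nonidentifiable outlier; Masking point; Robust statistics.

## 1. INTRODUCTION

A user of an outlier identification rule wants to know how far out a point can lie and still go unnoticed. Becker and Gather (1999) expressed this by the masking point of a rule. They showed that high-breakdown estimators of location and covariance keep the unnoticed points in a bounded set. This leaves open how small the set can be made. Their analysis of the bushfire data raises a second issue, since they attributed an apparent masking effect to an algorithm that had missed the global optimum. We therefore ask for the best masking point of a rule that can be computed. The following example shows what is involved.

*Example 1.* Let $p$ be large and let $v$ be an unknown unit vector. Orthogonally to $v$, all observations are standard normal. Along $v$, 85% of them are regular and follow $N(0,.68^2)$, and the others are split evenly between $\pm2.01$. Up to rounding, this mixture has the moments of $N(0,I)$ through order five. A rule that mistakes it for $N(0,I)$ accepts a ball of radius about $\sqrt p$. It then accepts the point $\sqrt p\,v$, whose true Mahalanobis distance is $1.47\sqrt p$. If this point is one of the observations, however, then projecting the sample on it exposes the contamination at once.

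We show that both parts of the example reflect sharp general results. Contaminants can do no better than imitate a clean sample, and the sample size determines how many moments they have to imitate. Observed outliers are easier to identify than arbitrary points, because they supply a direction in which to look.

The largest nonidentifiable outlier was used to compare particular rules by Davies and Gather (1993) and by Becker and Gather (2001). Polynomial-time robust estimation in high dimension goes back to Diakonikolas et al. (2019) and Lai, Rao, and Vempala (2016). For sufficiently small contamination, optimal or nearly optimal orders of error were obtained by Diakonikolas et al. (2018) and by Kothari, Manohar, and Zhang (2022). For any fixed contamination, Ivkov and Kothari (2022) obtained a list containing an estimate with bounded error, from a polynomial number of observations. Diakonikolas et al. (2023) obtained a one-sided bound from about $p^2$ observations. Computational lower bounds by moment matching are due to Diakonikolas, Kane, and Stewart (2017); see Verchand, Pensia, Haque, and Kuditipudi (2026) for a recent use with missing data. These results determine errors at best up to constant factors. To our knowledge, none of them gives the exact constant at a fixed contamination level and a given sample size exponent.

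Section 2 defines two masking radii and the constant $\rho_r(\varepsilon)$. Section 3 states the upper and lower bounds and discusses their scope. All proofs are in the Appendix.

## 2. MASKING RADII OF OUTLIER IDENTIFIERS

The sample $x_1,\dots,x_N$ consists of $n=N-k$ *regular* observations, iid from $N(\mu,\Sigma)$ with $\Sigma$ positive definite, and $k\le\varepsilon N$ contaminants. The values of the contaminants and their positions in the sample may depend on the regular observations. Throughout, $0<\varepsilon<1/2$ and $0<\alpha<1$ are fixed, $w=1-\varepsilon$, and $p\to\infty$ with $\log N=o(p)$. Write

$$d(x)=\{(x-\mu)^T\Sigma^{-1}(x-\mu)\}^{1/2},\qquad \chi_N^2=\chi^2_{p;1-\alpha_N},\qquad \alpha_N=1-(1-\alpha)^{1/N}.$$

The true $\alpha_N$ outlier region is $\{d>\chi_N\}$, and $\chi_N^2/p\to1$.

As in the work of Becker and Gather (1999), an *identifier* is an affine equivariant region

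$$\mathrm{OR}=\{x:(x-m)^TS^{-1}(x-m)\ge c\},$$

where $m$ and the positive definite matrix $S$ are computed from the sample and $c>0$. It is *normalized* if, for $k=0$, no observation lies in OR with probability at least $1-\alpha$.

A sequence of identifiers has *masking radius at most $\rho$* if, for every sequence $k\le\varepsilon N$, the regular observations have the following property with probability tending to 1:

$$\text{for every choice of contaminants, each }x\in\mathbb R^p\text{ with }d(x)>\rho\chi_N\text{ lies in OR.}\tag{1}$$

It has *observed masking radius at most $\rho$* if (1) is required only for $x\in\{x_1,\dots,x_N\}$. The first notion is the masking point on the scale of distances, with one change: we do not require the contaminants themselves to lie in an outlier region.

Let $Z$ be a standard normal variable, with density $\varphi$. For $a\in\mathbb R$ and $s\ge0$, put

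$$\Lambda_r(a,s)=\max_{q\ne0,\ \deg q\le r}\frac{E\,q(a+sZ)^2}{E\,q(Z)^2},$$

where $q$ ranges over real polynomials. This is the largest eigenvalue of an $(r+1)\times(r+1)$ moment matrix. It is continuous in $(a,s)$, even in $a$, and at least 1.

*Lemma 1.* Let $r\ge2$ be even.

(a) $\Lambda_r(a,s)$ is nondecreasing in $|a|$.

(b) On $[0,1]$, the function $\Lambda_r(0,\cdot)$ is nonincreasing, runs from $(r+1)!!/r!!$ to 1, and takes each value above 1 at most once.

(c) For $s>0$ and $r\to\infty$, $\Lambda_r(a,s)$ increases to the supremum of the density ratio of $N(a,s^2)$ to $N(0,1)$. For $s<1$, this supremum is $s^{-1}\exp\{a^2/(2-2s^2)\}$ and is not reached at any finite $r$.

If $(r+1)!!/r!!>1/w$, define $\sigma_r\in(0,1)$ and $\rho_r(\varepsilon)$ by

$$\Lambda_r(0,\sigma_r)=\frac1{1-\varepsilon},\qquad \rho_r(\varepsilon)=\frac1{\sigma_r}.\tag{2}$$

Otherwise put $\sigma_r=0$ and $\rho_r(\varepsilon)=\infty$. Thus $\rho_2$ is finite for $\varepsilon<1/3$, $\rho_4$ for $\varepsilon<7/15$, and $\rho_r$ for all $\varepsilon<1/2$ when $r\ge6$. By Lemma 1, $\rho_r(\varepsilon)$ is strictly larger than $1/(1-\varepsilon)$ and decreases to this value as $r\to\infty$.

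*Example 2.* Let $r=2$, $s\le1$, and $t=1-s^2$. In the basis $1,(x^2-1)/\sqrt2$, the relevant block of the moment matrix is

$$\begin{pmatrix}1&-t/\sqrt2\\-t/\sqrt2&1-2t+3t^2/2\end{pmatrix}.\tag{3}$$

Solving (2) gives

$$\rho_2(\varepsilon)^2=\frac{1+2\varepsilon}{1-\varepsilon\sqrt{6/(1-\varepsilon)}},\qquad\varepsilon<1/3.$$

For $\varepsilon=.05$, $.15$, and $.30$, the values of $\rho_2$ are 1.12, 1.47, and 3.63. The middle one is the factor of Example 1.

## 3. RELATIONS BETWEEN SAMPLE SIZE, COMPUTATION, AND MASKING

We count exact real arithmetic operations, comparisons, and spectral decompositions. Our first result gives the upper bounds.

*Theorem 1.* There is an absolute constant $r_0$ with the following property. Let $r\ge2$ be even, $\rho_r(\varepsilon)<\infty$, and $\eta>0$. Suppose that $N/(p^r\log p)\to\infty$ and $\log N=o(p)$. Then there are identifiers, computed deterministically with a number of operations polynomial in $N$, such that the following hold.

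(a) The masking radius is at most $\rho_r(\varepsilon)+\eta$.

(b) If $\varepsilon\le1/6$ or $r\ge r_0$, then the observed masking radius is at most $1/(1-\varepsilon)+\eta$.

(c) With probability tending to 1, for every choice of contaminants, OR has $N(\mu,\Sigma)$ probability at most $\alpha_N$ and contains at most $C(\varepsilon,r,\eta)$ regular observations.

(d) If $k=0$, then with probability tending to 1, $m$ and $S$ are the sample mean and covariance (with divisor $N$), and no observation lies in OR. In particular, the identifiers are normalized for large $p$.

The construction downweights observations until every visible departure from normality is confined to a subspace of bounded dimension. It then makes the accepted ellipsoid very thin along this subspace. This would ruin $S$ as an estimator of $\Sigma$. It hardly affects the distances of regular points, which are sums of $p$ comparable terms. This freedom of an identifier is what makes an exact answer possible.

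For the lower bound, let $A$ be a distribution on the line and $v$ a unit vector. Let $Q_v$ be the distribution whose component along $v$ follows $A$ and whose orthogonal component is independent and standard normal. The *hidden direction problem* is to distinguish iid observations from $N(0,I)$ from iid observations from $Q_v$, where $v$ is uniformly distributed and unknown.

A *statistical query rule* with sample size $N$ (Feldman, Grigorescu, Reyzin, Vempala, and Xiao 2017) sees the data distribution only through adaptively chosen functions $f:\mathbb R^p\to[0,1]$. If $f$ has mean $\pi$, then any answer within $\max\{1/N,\sqrt{\pi(1-\pi)/N}\}$ of $\pi$ is admissible. We call such a rule normalized if, when given the exact means under $N(0,I)$, it returns a region whose expected $N(0,I)$ probability tends to 0.

*Theorem 2.* Let $r\ge2$ be even, $1<\rho<\rho_r(\varepsilon)$, and $\kappa>0$. Suppose that $N/p\to\infty$ and $N\le p^{r+2-\kappa}$. Put $L=\lceil p^{\kappa/(2r+4)}\rceil$ and $N'=N\lceil\log^2p\rceil$. There is a distribution $A$, with a bounded density and not depending on $p$, such that each $Q_v$ is a normal distribution with less than $\varepsilon$ contamination and the following hold.

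(a) Consider a normalized statistical query rule with at most $e^L$ queries. With probability tending to 1, there are answers admissible for $Q_v$ under which it fails to identify a point with $d(x)>\rho\chi_N$.

(b) Any normalized identifiers with masking radius at most $\rho$ yield a test for the hidden direction problem that uses $N'$ observations and has error probabilities tending to 0. The test needs $\lceil\log^2p\rceil$ runs of the identifier and polynomially many further operations.

(c) Let $T$ be any sum of square-integrable functions, each depending on at most $L$ of the $N'$ observations. Then the means of $T$ under the two hypotheses differ by $o(1)$ times its null standard deviation.

Part (c) covers all polynomials of degree at most $L$. It is commonly conjectured that no polynomial-time test exists in this situation; Diakonikolas, Karmalkar, Pang, and Potechin (2024) gave further evidence. The next bound needs no restriction on computation.

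*Theorem 3.* If $\rho<1/(1-\varepsilon)$ and $N\to\infty$, then no sequence of normalized identifiers has observed masking radius at most $\rho$.

*Corollary 1.* Let $r\ge2$ be even and $p^r\log p\ll N\le p^{r+2-\kappa}$. Consider normalized polynomial-time identifiers.

(a) If the hidden direction problems of Theorem 2 have no polynomial-time test with vanishing errors from $N'$ observations, then the infimum of the attainable masking radii is $\rho_r(\varepsilon)$.

(b) If $\varepsilon\le1/6$ or $r\ge r_0$, then the infimum of the attainable observed masking radii is $1/(1-\varepsilon)$. This needs no conjecture.

Some limits of these results should be noted. The lower bounds use contaminants that are not themselves far out, so they do not apply if every contaminant must be an outlier. We do not claim that the rule of Theorem 1 is a statistical query rule. It uses individual observations, and Theorem 2(b) is the statement that covers such rules. Its constants are far too large for practical use, and we have not determined $r_0$.

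Becker and Gather (1999, sec. 2) regarded finding the outliers in a sample and estimating the outlier region as the same task. Under the assumptions of Corollary 1, the two tasks have different optimal radii. With 15% contamination and $N=p^3$, these are 1.18 and 1.47.

## APPENDIX: PROOFS

### Proof of Lemma 1

(a) By continuity, we may assume that $s>0$. Suppose that $\Lambda_r(\cdot,s)$ has a local maximum $\lambda$ at $a_0$. Put $X=a_0+sZ$, and let $q$ be a maximizing polynomial of least degree, with $Eq(Z)^2=1$. The eigenvector equation is

$$E\,q(X)g(X)=\lambda E\,q(Z)g(Z)\qquad(\deg g\le r).\tag{A.1}$$

Let $F(u)=Eq(X+u)^2$ and $H(u)=Eq(Z+u)^2$. For small $u$, using $q$ at $a_0+u$ gives $F(u)\le\lambda$, and using $q(\cdot+u)$ at $a_0-u$ gives $H(u)\ge1$. Hence $F'(0)=H'(0)=0$ and $F''(0)\le0\le H''(0)$.

Taking $g(x)=xq'(x)$ in (A.1) and integrating by parts gives $s^2F''(0)=\lambda H''(0)$. Both second derivatives therefore vanish. Together with (A.1) for $g=q''$, this yields $Eq'(X)^2=\lambda Eq'(Z)^2$. Minimality of the degree forces $q'=0$, so $\lambda=1$. Since $\Lambda_r\ge1$, the maximum over any interval $[-a,a]$ is attained at its endpoints. This proves (a).

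(b) For $s<s'\le1$, choose $\theta\in[0,1]$ with $s'^2=\theta^2s^2+1-\theta^2$. Apply the definition of $\Lambda_r(0,s)$ to $x\mapsto q(\theta x+\sqrt{1-\theta^2}Z')$, and average over an independent standard normal $Z'$. This gives $\Lambda_r(0,s')\le\Lambda_r(0,s)$.

If a value $\lambda>1$ were taken on an interval, then the characteristic polynomial of the moment matrix at $\lambda$ would vanish identically in $s$. This is false at $s=1$, where the matrix is the identity. Finally, expansion in orthonormal Hermite polynomials gives $\Lambda_r(0,0)=\sum_{j\le r/2}\binom{2j}{j}4^{-j}=(r+1)!!/r!!$.

(c) Polynomials are dense in $L^2(\varphi)$, which gives the limit, by Fatou's lemma if the ratio is unbounded. For $s<1$, the density ratio attains its supremum at only one point. ∎

### An Inequality for Bivariate Normal Distributions

The next lemma is the reason why observed outliers are easier to identify.

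*Lemma A.1.* There is an absolute constant $r_0\ge6$ such that the following holds if $w>1/2$ and $r\ge r_0$, or if $w\ge5/6$ and $r\ge2$. Let $g$ be the density of $N(m,\varsigma^2)$, let $s>0$, and suppose that

$$w\,g(z)\,\Lambda_r(a+bz,s)\le\varphi(z)\quad\text{for all }z.\tag{A.2}$$

Then $\varsigma^{-2}+b^2/s^2\le w^{-2}$.

*Proof.* Since $wg\le\varphi$, we have $w\le\varsigma\le1$. This settles the case $b=0$. If $b\ne0$, then $\Lambda_r(a+bz,s)\to\infty$ as $|z|\to\infty$, so $P=\varsigma^{-2}-1>0$. For some $z_0$,

$$g(z)/\varphi(z)\ge\sqrt{1+P}\,\exp\{-P(z-z_0)^2/2\}.$$

Put $\beta^2=b^2/P$ and $\Psi=\sup_{x\ge0}\Lambda_r(x,s)^2e^{-x^2/\beta^2}$. One of the points $z=z_0\pm x/|b|$ has $|a+bz|\ge x$. Hence (A.2) and Lemma 1(a) give $(1+P)\Psi\le w^{-2}$. If the conclusion fails, then $1+P+P\beta^2/s^2>w^{-2}$, and therefore

$$\Psi\le w^{-2},\qquad\Psi<1+(1-w^2\Psi)\beta^2/s^2.\tag{A.3}$$

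Put $t=1-s^2$. We use two elementary bounds:

$$\Psi\ge\Lambda_2(0,s)^2\ge1+\tfrac49|t|,\qquad\Lambda_r(x,s)\ge1+x+\tfrac12x^2-\tfrac12t.\tag{A.4}$$

For $t\ge0$, the first holds because the largest eigenvalue of (3) is at least $1+(\sqrt{3/2}-1)t$. For $t<0$, take $q(y)=y$. For the second bound, take $q(y)=1+y$.

Suppose that $w\ge5/6$. Then (A.4) gives $1-w^2\Psi\le11s^2/36$. Thus $\Psi<1+11\beta^2/36$ and $|t|\le11\beta^2/16$. If $\beta^2\le1$, then

$$\Lambda_r(\beta^2,s)\ge1+\tfrac{21}{32}\beta^2+\tfrac12\beta^4\ge e^{21\beta^2/32}.$$

Hence $\Psi\ge e^{5\beta^2/16}$, a contradiction. If $\beta^2>1$, then $x=1$ gives $\Psi\ge4/e>36/25$, again a contradiction.

Now let $w>1/2$. Then (A.3) implies $\Psi\le4$ and $\Psi<1+3\beta^2/(4s^2)$. Suppose that these two inequalities have solutions along a sequence $r\to\infty$. By (A.4), $\beta$ and $s$ are bounded. Since $\Lambda_6(0,0)=35/16>2$, $s$ is bounded away from 0. By Lemma 1(c), any limit point satisfies

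$$s\le1,\qquad\beta^2\le1-s^2,\qquad s^{-2}\le1+3\beta^2/(4s^2).$$

Hence $s\to1$ and $\beta\to0$, and (A.4) gives $|t|\le2\beta^2$ eventually.

Polynomials are dense in $L^2((1+x^2)\varphi)$. We may therefore fix $q$ with $Eq(Z)^2=1$ such that $EZq(Z)^2$ and $EZ^2q(Z)^2$ are both within .01 of 1. Taylor expansion and integration by parts give

$$Eq(\beta^2+sZ)^2=1+\beta^2EZq(Z)^2-\tfrac t2E(Z^2-1)q(Z)^2+O(\beta^4).$$

Thus $\Psi\ge1+.96\beta^2+O(\beta^4)$ for large $r$, a contradiction. ∎

### Proof of Theorem 1

Several devices are borrowed. Downweighting by scores is the filter of Diakonikolas et al. (2019). Stopping a filter when few large eigenvalues remain is an idea of Diakonikolas et al. (2018). Step 1 below is a version of an argument of Diakonikolas et al. (2023). Enlarging a subspace by moments computed within cells follows Diakonikolas, Iakovidis, Kane, and Zarifis (2025).

Below, $C$ denotes a constant that depends only on $\varepsilon$, $r$, and constants already fixed. Let $G$ index the regular observations, and let $E_G$ be their average. Let $P_*$, $E_*$, and $\mathrm{var}_*$ refer to their distribution. We write $\gamma$ for a standard normal distribution and $\Pi_V$ for orthogonal projection on $V$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_1$.

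**Properties of the regular observations.** Let $\mathcal F$ consist of the finite sums $\sum_lq_lq_l'$ of products of polynomials of degree at most $r$ with $\sum_l(E_*q_l^2\,E_*q_l'^2)^{1/2}\le1$. With probability tending to 1, the following hold.

- (R1) Uniformly in $f\in\mathcal F$, $E_Gf-E_*f=o(1)$ and $E_G|f|-E_*|f|=o(1)$.
- (R2) For each fixed $l$, the empirical and true probabilities of intersections of $l$ halfspaces differ uniformly by $o(1)$.
- (R3) The vectors $z_i=\Sigma^{-1/2}(x_i-\mu)$, $i\in G$, satisfy $|z_i|^2=p+o(p)$ and $z_i^Tz_j=o(p)$, uniformly in $i\ne j$.

For (R1), let $\Phi_i$ be the vector of orthonormal Hermite polynomials of degree at most $r$ in $z_i$. The members of $\mathcal F$ are the forms $\Phi^TU\Phi$ with $\|U\|_1\le1$. Symmetrization and contraction (Ledoux and Talagrand 1991) bound both expected suprema by

$$CE\Big\|n^{-1}\sum_ie_i\Phi_i\Phi_i^T\Big\|_{\rm op},$$

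where the $e_i$ are random signs. By the inequality of Rudelson (1999), this is at most $C(a+a^2)$, where $a^2=n^{-1}\log p\;E\max_i|\Phi_i|^2$. Since $|\Phi_i|^2\le C(p+|z_i|^2)^r$, we have $a^2=O(p^r\log p/n)\to0$.

Property (R2) is the uniform law of Vapnik and Chervonenkis (1971) for a class of dimension $O(p)$. Property (R3) follows from normal tail bounds, because $\log N=o(p)$. From now on we assume (R1)–(R3) and take $p$ large. The rest of the argument is deterministic, so it covers all choices of contaminants at once.

**Downweighting.** Weights are vectors $\omega\in[0,1]^N$, and $\omega(B)$ is the weight of the observations in $B$. To *downweight by scores* $s_i\ge0$ is to multiply each positive $\omega_i$ by $1-s_i/\max_{\omega_j>0}s_j$. This sets at least one more weight to 0. If

$$\sum_{i\in G}s_i\le\tau\sum_i\omega_is_i,\tag{A.5}$$

then at most a fraction $\tau$ of the removed weight is regular. Any sequence of such steps thus has length at most $N$ and removes regular weight at most $\tau N$.

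For the next two lemmas, we use affine coordinates $y$ in which $P_*=N(\nu,\Gamma)$ and

$$\Delta:=|\nu|+\|\Gamma-I\|_F\le R\tag{A.6}$$

for a fixed $R$. The coordinates may depend on the data. Let $h_j$ be the monic Hermite polynomial of degree $j$.

*Lemma A.2.* Fix $0<\tau<1$. From any weights $\omega$, one can compute weights $\tilde\omega\le\omega$ and a subspace $W$ of bounded dimension with the following properties. At most $\tau N$ of regular weight is removed, and

$$\Big|\sum_i\tilde\omega_ih_j(v^Ty_i)\Big|\le2\tau N\qquad(1\le j\le2r,\ |v|=1,\ v\perp W).$$

*Proof.* For a polynomial $f$,

$$E_*f=\sum_{i,j\ge0}\frac{\langle E_\gamma\nabla^{i+2j}f,\ \nu^{\otimes i}\otimes(\Gamma-I)^{\otimes j}\rangle}{i!\,j!\,2^j},\qquad\|E_\gamma\nabla^lf\|_F^2\le l!\,E_\gamma f^2.$$

The first formula follows by comparing moment-generating functions, and the second is Bessel's inequality. We also use hypercontractivity, $E_\gamma f^4\le9^{\deg f}(E_\gamma f^2)^2$ (Janson 1997). For $\deg f\le2r$, these facts give

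$$|E_*f-E_\gamma f|\le C\Delta(E_\gamma f^2)^{1/2},\qquad E_*f^2\le CE_\gamma f^2.\tag{A.7}$$

Define symmetric tensors $H_j$ by $\exp(u^Ty-|u|^2/2)=\sum_j\langle H_j(y),u^{\otimes j}\rangle/j!$. Then $\langle H_j(y),v^{\otimes j}\rangle=h_j(v^Ty)$ for unit $v$. Regard a tensor $U$ of order $j\le2r$ as a $p^a\times p^b$ matrix, with $a=\lfloor j/2\rfloor$ and $b=\lceil j/2\rceil$. Put $f_U=\langle H_j,U\rangle$, so that $E_\gamma f_U^2\le j!\|U\|_F^2$.

Let $U=u\otimes u'$ with $|u|=|u'|=1$, and put $q=\langle H_a,u\rangle$ and $q'=\langle H_b,u'\rangle$. Multiplication of the generating functions gives the Wick formula

$$f_U=\sum_{l\ge0}\frac{(-1)^l}{l!}\langle\nabla^lq,\nabla^lq'\rangle.$$

Both $E_\gamma\|\nabla^lq\|_F^2$ and $E_\gamma\|\nabla^lq'\|_F^2$ are bounded. Thus (A.7) and the Cauchy–Schwarz inequality show that $f_U\in C\mathcal F$. By the singular value decomposition, $f_U\in C\|U\|_1\mathcal F$ for every $U$. Now (R1) and (A.7) yield

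$$E_G|f_U|\le C\|U\|_F+o(1)\|U\|_1.\tag{A.8}$$

Choose $L_1$ large and $K_1=\lceil L_1^2/\tau^2\rceil$. Start with $\tilde\omega=\omega$. Let $T_j=N^{-1}\sum_i\tilde\omega_iH_j(y_i)$, and let $T_j'$ be its best matrix approximation of rank at most $K_1$. As long as some $\|T_j'\|_F>L_1$, downweight by the scores $|f_U(y_i)|$, where $U=T_j'/\|T_j'\|_F$.

The weighted sum of these scores exceeds $L_1N$. Since $\|U\|_1\le\sqrt{K_1}$, their sum over $G$ is at most $CN$ by (A.8). Hence (A.5) holds if $L_1\ge C/\tau$.

At termination, $\|T_j'\|_F\le L_1$ and $\|T_j-T_j'\|_{\rm op}\le L_1/\sqrt{K_1}\le\tau$. Rearrange each $T_j'$ as a $p\times p^{j-1}$ matrix. Let $W$ be spanned by the left singular vectors of these matrices with singular values above $\tau$. Then $\dim W\le2rL_1^2/\tau^2$, and $|\langle T_j,v^{\otimes j}\rangle|\le2\tau$ for unit $v\perp W$. ∎

**Towers of subspaces.** Fix small $\delta,\xi>0$ and an integer $T$. Let $V$ be a subspace of dimension $l$ with a given orthonormal basis. Divide the cube $[-M,M)^l$ in $V$ into cubes of side $h$, called *cells*. We identify a cell with its preimage under $\Pi_V$. For $l=0$, there is a single cell.

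For unit $v\perp V$, let $N(a_v(z),s_v^2)$ be the conditional distribution of $v^Ty$ given $\Pi_Vy=z$ under $P_*$. Suppose that

$$u^T\Gamma u\ge\delta^2|u|^2\qquad(u\in V).\tag{A.9}$$

Then $a_v$ has Lipschitz constant at most $\sqrt{1+R}/\delta$. We can therefore choose first $M\ge1/\xi$ and then $h$, depending only on $l,\xi,\delta,R$, and $r$, so that the following hold.

- The cube has $P_*$ probability at least $1-\xi$, and $E_*(u^Ty)^2\le\xi M^2$ for all unit $u$.
- Within a cell, the density of $\Pi_Vy$, its marginal densities, and $\varphi$ of each coordinate vary by factors of at most $1+\xi$.
- Within a cell, $Eq(a_v(z)+s_vZ)^2$ varies by at most $\xi$, for all $v$ and all $q$ with $\deg q\le r$ and $Eq(Z)^2=1$.

Every cell has probability at least some constant $\pi_l>0$. We choose $\tau_l$ to be a sufficiently small multiple of $(\xi\pi_l)^2$.

Given weights $\omega$ and a subspace $V_0$ of dimension at most 1, the *tower* $V_0\subset\dots\subset V_T$ is defined as follows. For each cell $B$ of $V_t$, apply Lemma A.2 to the weights $\omega1_B$, with $\tau=\tau_{\dim V_t}$. Obtain $V_{t+1}$ by adding all the resulting subspaces to $V_t$, and extend the basis. By induction, $\dim V_T$ is bounded by a constant. Let $\tau_*$ be the smallest $\tau_l$ for $l$ up to this bound.

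*Lemma A.3.* Suppose that $\sum_{i\in G}(1-\omega_i)\le\tau_*N$ and that $V_T$ satisfies (A.9). Then there is $t<T$ with the following two properties.

(a) For every cell $B$ of $V_t$, every $z\in B$, and every unit $v\perp V_{t+1}$,

$$(1-2\xi)\,wP_*(B)\,\Lambda_r(a_v(z),s_v)\le\omega(B)/N,\tag{A.10}$$

where the conditioning is on $\Pi_{V_t}y$.

(b) With $\Pi=\Pi_{V_{t+1}}-\Pi_{V_t}$, every vector $g$ satisfies

$$\mathrm{var}_*\{(g-\Pi g)^Ty\}\le\mathrm{var}_*(g^Ty)+R|g|^2/\sqrt T.\tag{A.11}$$

*Proof.* The $T$ projections $\Pi$ have orthogonal ranges, so one of them satisfies $\|\Pi(\Gamma-I)\|_F\le R/\sqrt T$. Expanding $g^T\Gamma g$ in $\Pi g$ and $g-\Pi g$ gives (b).

Part (a) holds for every $t$. Let $q$ attain $\Lambda_r(a_v(z),s_v)$, with $Eq(Z)^2=1$. Then $q^2=1+\sum_{j=1}^{2r}c_jh_j$ with bounded coefficients. The weights $\tilde\omega$ computed for $B$ therefore satisfy

$$\sum_i\tilde\omega_iq(v^Ty_i)^2\le\omega(B)+C\tau N.$$

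To bound the left side from below, keep only the regular observations and truncate $q^2$ at $\tau^{-1/2}$. The regular observations in $B$ have lost weight at most $2\tau N$, which costs at most $2\sqrt\tau N$. The level sets of $q^2$ are unions of boundedly many intervals, so (R2) replaces the truncated average by its expectation with error $o(1)$. Removing the truncation costs at most $\sqrt\tau\,E_*q(v^Ty)^4\le C\sqrt\tau$. Hence

$$wE_*\{1_B\,q(v^Ty)^2\}\le\omega(B)/N+C\sqrt\tau+o(1).$$

The left side is at least $wP_*(B)\{\Lambda_r(a_v(z),s_v)-\xi\}$. The error terms on the right total at most $\xi wP_*(B)$. Since $\Lambda_r\ge1$, (A.10) follows. ∎

**Preliminary estimates.** We now construct the identifier. Put $\vartheta=(2w-1)/4$. Any half of the sample contains at least $2\vartheta n$ regular observations. By (R1), $E_Gq^2\le2E_*q^2$ for $\deg q\le2$. By (R2) and normality, there is $b_0>0$ such that, for every affine function $\ell$, fewer than $\vartheta n$ regular observations have $\ell^2<b_0E_*\ell^2$. Medians over the whole sample thus satisfy

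$$(\operatorname{med}q-E_*q)^2\le\mathrm{var}_*(q)/\vartheta,\qquad b_0E_*\ell^2\le\operatorname{med}\ell^2\le E_*\ell^2/\vartheta.\tag{A.12}$$

Start with unit weights $\omega$. In Steps 1 and 2, at most a quarter of any removed weight will be regular. The regular weight then stays at least $n/2$.

*Step 1.* Let $m_\omega$ and $S_\omega$ be the weighted mean and covariance, and put $y=S_\omega^{-1/2}(x-m_\omega)$. The weighted average of $\ell^2$ is at least $b_0E_*\ell^2/8$. Hence $S_\omega$ is nonsingular and $\|\Gamma+\nu\nu^T\|_{\rm op}\le C$.

Call a polynomial $g$ of degree at most 2 *standardized* if $E_\gamma g=0$ and $E_\gamma g^2=1$. Such a $g$ has weighted mean 0 and $\mathrm{var}_*g\le C$. By an eigenvalue computation, find the one with the largest weighted mean square. If this exceeds a constant $L_0\ge3$, downweight by $(g-\operatorname{med}g)^2$ and repeat Step 1. The weighted sum of the scores is at least $L_0N/4$. Their sum over $G$ is at most $CN$, by (A.12). Thus (A.5) holds with $\tau=1/4$ for large $L_0$.

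When Step 1 ends, every standardized $g$ satisfies

$$\tfrac n2(E_*g)^2\le2\sum_i\omega_ig(y_i)^2+2\sum_{i\in G}\{g(y_i)-E_*g\}^2\le CN.$$

The supremum of $(E_*g)^2$ over these $g$ is $|\nu|^2+\|\Gamma+\nu\nu^T-I\|_F^2/2$. Hence (A.6) holds with a constant $R$.

*Step 2.* In these coordinates, compute the tower from $V_0=\{0\}$, using unit weights on the whole sample. Call its last member $V$. For each $u$ in a finite net of the unit sphere of $V$, put $\ell_u=u^Ty-\operatorname{med}(u^Ty)$. If $\operatorname{med}\ell_u^2\le\delta_1^2$ for some $u$, set $\omega_i=0$ wherever $|\ell_u(y_i)|>1/2$, and return to Step 1.

The weighted mean of $\ell_u^2$ is at least 1, and its weighted variance is at most $2L_0$ times the square of that mean. By the Paley–Zygmund inequality, the deletion removes at least a fraction $9/\{16(1+2L_0)\}$ of the total weight. By (A.12), it removes regular weight at most $8n\delta_1^2/b_0$. We fix $\delta_1$ so small that this is at most a quarter of the removed weight.

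If no $u$ qualifies, then (A.12) bounds $\mathrm{var}_*(u^Ty)$ from below on the net. For a sufficiently fine net, $V$ then satisfies (A.9) with a constant $\delta$ depending only on $\delta_1$ and $\varepsilon$. This is the $\delta$ used in the tower. In particular, $R$ and $\delta$ are fixed before $\xi$ and $T$.

Each return to Step 1 sets another weight to 0, so the loop ends after at most $N$ passes. We keep its final coordinates. Let $\sigma\in(0,\sigma_r)$ be as close to $\sigma_r$ as desired. Sum (A.10) over the cells and use Lemma 1(a). This gives

$$(1-2\xi)(1-\xi)\,w\Lambda_r(0,s_v)\le1\qquad(|v|=1,\ v\perp V_{t+1}).$$

For small $\xi$, Lemma 1(b) implies $s_v\ge(\sigma+\sigma_r)/2$.

Let $g^Ty$ be the residual from regressing $v^Ty$ on $\Pi_{V_{t+1}}y$ under $P_*$. By (A.9), $|g|^2\le1+(1+R)/\delta^2$. Since $g-\Pi g\in v+V_t$, (A.11) shows that $\mathrm{var}_*(g^Ty)\ge\sigma^2$ for large $T$. Thus the conditional covariance on $V_{t+1}^\perp$ is at least $\sigma^2I$. Equivalently, $u^T\Gamma^{-1}u\le|u|^2/\sigma^2$ for $u\perp V_{t+1}$.

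For $u\perp V_{t+1}$ and $u'\in V_{t+1}$, the standard deviation of $(u+u')^Ty$ is at least

$$\max\{\sigma|u|,\ \delta|u'|-\sqrt{1+R}\,|u|\}.$$

Hence $\Gamma\succeq c_0I$ for a constant $c_0>0$. The triangle inequality now gives

$$d(x)\le|y|/\sigma+C(1+|\Pi_Vy|)\qquad(x\in\mathbb R^p).\tag{A.13}$$

**Directions of the observations.** In the next step, we keep the coordinates and restart the weights at 1. Towers now use $\delta^2=c_0$ and new constants $\xi$ and $T$, specified below.

*Step 3.* For each $y_i\ne0$, put $u=y_i/|y_i|$. Compute the tower from $V_0=\operatorname{span}(u)$ with the current weights, and call its last member $V(u)$. Its cells have the form $J\times B'$, where $J$ is an interval for $u^Ty$. Call $u$ *conspicuous* if, for one of these cells, the function

$$\psi(y)=1_{B'}(y)\{1_J(u^Ty)-\gamma(J)\}$$

has $\sum_i\omega_i\psi(y_i)>\tau_*N$.

Select conspicuous directions $u_1,u_2,\dots$ greedily, requiring that the projection of $u_j$ on $\sum_{l<j}V(u_l)$ have length at most $1/K$. If $K$ directions are found, with functions $\psi_1,\dots,\psi_K$, downweight by $|K^{-1}\sum_j\psi_j|$ and repeat Step 3. Otherwise stop, and let $V^\dagger$ be the sum of the selected spaces $V(u_l)$.

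We check that (A.5) holds with $\tau=\tau_*$ if the constant $K$ is large. Fix $l<j$, and put $z=u_j^Ty$ and $y'=y-zu_j$. Replacing $y$ by $y'$ moves each coordinate used by $\psi_l$ by at most $|z|/K$. There are boundedly many of these coordinates, and each has a bounded density. Separating the event $|z|>\sqrt K$, we get

$$P_*\{\psi_l(y)\ne\psi_l(y')\}\le CK^{-1/2}.$$

Put $e_j=|(\Gamma-I)u_j|+|\nu^Tu_j|$. Given $y'$, the variable $z$ is normal. Its conditional mean has root mean square at most $Ce_j$, and its conditional variance is within $Ce_j$ of 1. The factor $1_{B'}$ in $\psi_j$ depends only on $y'$. Hence $E_*|E_*(\psi_j\mid y')|\le Ce_j$, and

$$|E_*\psi_l\psi_j|\le C(K^{-1/2}+e_j).$$

The Gram matrix of the $u_j$ has norm at most 2, so $\sum_je_j^2\le C$ by (A.6). It follows that $E_*|K^{-1}\sum_j\psi_j|\le CK^{-1/4}$. By (R2), the same holds for $E_G$ up to $o(1)$. The weighted sum of the scores exceeds $\tau_*N$, which proves (A.5) for large $K$. Lemma A.3 thus applies to all towers in Step 3.

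At termination, every conspicuous $u$ has $|\Pi_{V^\dagger}u|>1/K$. We claim that, for any given $\eta_1>0$ and suitable $\xi$ and $T$, every other observed direction satisfies

$$u^T\Gamma^{-1}u\le w^{-2}+\eta_1.\tag{A.14}$$

Take $t$ from Lemma A.3 for the tower of $u$. Write the coordinates in $V_t$ as $(z,z')$, with $z=u^Ty$. Since $u$ is not conspicuous and $\tau_*\le\xi wP_*(J\times B')$, (A.10) gives

$$(1-3\xi)\,wP_*(J\times B')\,\Lambda_r(a_v(z,z'),s_v)\le\gamma(J)\,\omega(B')/N$$

for all $(z,z')\in J\times B'$ and all unit $v\perp V_{t+1}$.

The cells $B'$ containing a point $z'$ with $|E_*(z\mid z')|\le M$ have total probability at least $1-2\xi$. One of them therefore has $\omega(B')/N\le P_*(B')/(1-2\xi)$. Fix this cell and such a point $z'$. Let $g$ be the conditional density of $z$ given $z'$, say that of $N(m,\varsigma^2)$. Write $a_v(z,z')=a+bz$ and $s=s_v$. The choice of cell size gives

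$$(1-8\xi)\,w\,g(z)\,\Lambda_r(a+bz,s)\le\varphi(z)\qquad(|z|\le M).\tag{A.15}$$

Since $c_0I\preceq\Gamma\preceq(1+R)I$, the parameters $\varsigma$ and $s$ lie in a fixed compact subset of $(0,\infty)$, and $b$ is bounded. Taking $z=m$ in (A.15) bounds $m$, and then taking $z=0$ bounds $a$. These bounds are uniform for small $\xi$. As $\xi\to0$, we have $M\to\infty$, so every limit point of the parameters satisfies (A.2).

Under the condition of Theorem 1(b), Lemma A.1 therefore shows that, for small $\xi$,

$$\mathrm{var}_*(z\mid z',v^Ty)=(\varsigma^{-2}+b^2/s^2)^{-1}$$

falls short of $w^2$ by at most an arbitrarily small amount, uniformly in $u$ and $v$.

Finally, apply (A.11) to $g_0=\Gamma^{-1}u/(u^T\Gamma^{-1}u)$. This vector is bounded, and $\mathrm{var}_*(g_0^Ty)=1/(u^T\Gamma^{-1}u)$. Moreover, $g_0-\Pi g_0$ is the sum of $u$, a vector in $V_t\cap u^\perp$, and a multiple of a unit vector $v\perp V_{t+1}$. Its variance is therefore at least the conditional variance just displayed. Taking $T$ large proves (A.14) under the condition of part (b). If that condition fails, we omit Step 3 and put $V^\dagger=\{0\}$.

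**The identifier.** Let $W=V+V^\dagger$, which has bounded dimension. For a large constant $A_0$, put

$$\mathrm{OR}=\{x:\ |y|^2+A_0|\Pi_Wy|^2\ge(1+\eta_1)p\}.\tag{A.16}$$

If $x\notin\mathrm{OR}$, then (A.13) gives

$$d(x)\le\sqrt{(1+\eta_1)p}\,(\sigma^{-1}+CA_0^{-1/2})+C.$$

This proves (a), for $\sigma$ close to $\sigma_r$, small $\eta_1$, and large $A_0$.

For (b), let $x_i\notin\mathrm{OR}$. If $y_i=0$, then $d(x_i)\le C$. If the direction of $y_i$ is conspicuous, then $|y_i|\le K|\Pi_Wy_i|\le K\sqrt{(1+\eta_1)p/A_0}$, and so $d(x_i)\le\sqrt p$ for large $A_0$. Otherwise, (A.14) gives

$$d(x_i)\le\{(1+\eta_1)(w^{-2}+\eta_1)p\}^{1/2}+C.$$

For (c), write the quadratic function in (A.16) in terms of $z=\Sigma^{-1/2}(x-\mu)$. By (A.6), its matrix is within bounded Frobenius distance of $I$. Only boundedly many of its eigenvalues therefore exceed $1+\eta_1/2$. The square root of the function is at most

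$$(1+\eta_1/2)^{1/2}|z|+C\max_j|e_j^Tz|+C,$$

for boundedly many unit vectors $e_j$. A point of OR with $|z|^2\le(1+\eta_1/4)p$ thus has $(e_j^Tz)^2\ge c_1p$ for some $j$, where $c_1>0$ is a constant and we take $\eta_1<1$. It follows that $P_*(\mathrm{OR})$ is exponentially small in $p$, and hence at most $\alpha_N$.

If $l$ regular observations have $(e_j^Tz_i)^2\ge c_1p$, then their Gram matrix has an eigenvalue of at least $lc_1p$. By (R3), $lc_1p\le p+l\,o(p)$, so $l$ is bounded. This proves (c).

For (d), let $k=0$. In the initial coordinates, $E_Gg=0$ for all standardized $g$. By (R1), $E_*g\to0$ uniformly, so $\Delta\to0$. Then $E_Gg^2\to1$ uniformly, and Step 1 changes nothing. By (R1) and (A.7), the matrices $T_j$ of the whole sample tend to 0 in operator norm, so Step 2 gives $V=\{0\}$. The total variation distance between $P_*$ and $\gamma$ tends to 0, so by (R2) no direction is conspicuous. Hence $W=\{0\}$, and (R3) shows that no observation lies in OR.

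All loops have at most $N$ passes, their nesting depth is fixed, and the tensors have at most $p^{2r}\le N^2$ entries. The number of operations is therefore polynomial in $N$. If a singular weighted covariance occurs, which is impossible under (R1)–(R3), we return the classical estimators. To obtain exact affine equivariance, we first express the data in the affine coordinates given by the first $p+1$ affinely independent observations, and transform the result back at the end. The result may depend on the order of the observations, but the bounds hold for every order. ∎

### Proof of Theorem 2

The construction follows the moment matching method of Diakonikolas et al. (2017). The joint treatment of (a) and (c) follows Brennan, Bresler, Hopkins, Li, and Schramm (2021).

Choose $\sigma\in(\sigma_r,1/\rho)$. By Lemma 1(b), there is $w'\in(w,1)$ with $w'\Lambda_r(0,\sigma)<1$. The functional

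$$\mathcal L(f)=Ef(Z)-w'Ef(\sigma Z)$$

is then positive on nonzero squares of polynomials of degree at most $r$.

This extends to degree $r+1$. The signed density of $\mathcal L$ is either positive almost everywhere or has the sign of $x^2-x_0^2$ for some $x_0>0$. In the second case, $\mathcal L(x^2g^2)\ge x_0^2\mathcal L(g^2)>0$ for every nonzero even $g$ of degree at most $r$. Even and odd polynomials are orthogonal under $\mathcal L$, which gives the extension.

The even moments through order $2r+2$ of symmetric measures with bounded, compactly supported densities form a convex cone. If $(\mathcal L(x^{2j}))_{j\le r+1}$ were outside it, separation would give a nonzero, nonnegative polynomial $f$ of degree at most $2r+2$ with $\mathcal L(f)\le0$. This is impossible, because $f$ is a sum of squares. Hence there is a distribution $A'$ of this kind such that

$$A=w'N(0,\sigma^2)+(1-w')A'$$

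has standard normal moments through order $2r+3$. The regular part of $Q_v$ is $N(0,I-(1-\sigma^2)vv^T)$.

Put $j_0=r+2$ and $\ell_v=dQ_v/d\gamma$. The density ratio of $A$ to $N(0,1)$ is bounded and even. Its Hermite expansion gives

$$0\le D(u,v):=E_\gamma\ell_u\ell_v-1\le C(u^Tv)^{2j_0}.$$

For independent uniform $u$ and $v$, we have $E(u^Tv)^{2i}\le(2i/p)^i$. Therefore

$$ED(u,v)^l\le\{C(l/p)^{j_0}\}^l\qquad(l\ge1).\tag{A.17}$$

(a) Answer every query $f$ by $E_\gamma f$. If this answer is inadmissible for $Q_v$, then

$$|E_\gamma f(\ell_v-1)|^2>\mathrm{var}_\gamma(f)/(2N).$$

Indeed, with $\pi$ the mean under $Q_v$ and $e$ the absolute error, $\mathrm{var}_\gamma f\le\pi(1-\pi)+e<2Ne^2$.

Let $B$ be the set of such $v$ with a given sign of the error, and suppose that it has probability $b>0$. Average $\ell_v$ over $B$, and apply the Cauchy–Schwarz and Hölder inequalities. This gives

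$$\frac1{2N}\le E\{D(u,v)\mid u,v\in B\}\le b^{-2/L}C(L/p)^{j_0}.$$

Thus $b\le(Cp^{-\kappa/2})^{L/2}\le e^{-2L}$ for large $p$. With probability tending to 1, all the answers are admissible.

The region returned under these answers is independent of $v$. Generate $v$ as $X/|X|$, with $X\sim N(0,I)$. By normalization, $X\notin\mathrm{OR}$ with probability tending to 1. Also, $d(X)=|X|/\sigma>\rho\chi_N$ with probability tending to 1.

(b) For one run of the identifier, put $\hat S=cS/p$ and $Y=(I+\hat S)^{-1}$. Choose $e>0$ with $1/(1+\rho^2\sigma^2)>1/2+3e$. Make $l=\lceil\log^2p\rceil$ runs on disjoint samples, and keep those with $\operatorname{tr}Y\le(1/2+e)p$. Reject $N(0,I)$ if fewer than $(1-\alpha)l/2$ runs are kept, or if the average of the kept matrices has an eigenvalue of at least $1/2+2e$.

Under $N(0,I)$, the sample covariance tends to $I$ in operator norm. If no observation is identified, then averaging the squared distances gives $\operatorname{tr}\hat S^{-1}\le p+o(p)$. Jensen's inequality then gives $\operatorname{tr}Y\le p/2+o(p)$. Each run is thus kept with probability at least $1-\alpha-o(1)$.

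The kept matrices are independent, lie between 0 and $I$, and have an orthogonally invariant distribution. Their expectation is therefore at most $(1/2+e)I$. By the matrix Hoeffding inequality (Tropp 2012), the average of $l'$ of them has an eigenvalue of at least $1/2+2e$ with probability at most $p\exp(-l'e^2/8)$. The rejection probability tends to 0.

Under $Q_v$, a run contains at most $\varepsilon N$ contaminants with probability tending to 1. We have $d(x)\ge|v^Tx|/\sigma$, and the accepted ellipsoid has half-width $(p\,v^T\hat Sv)^{1/2}$ along $v$. Hence (1) implies $v^T\hat Sv\le\rho^2\sigma^2+o(1)$. It follows that

$$v^TYv\ge(1+v^T\hat Sv)^{-1}\ge1/2+3e$$

in all but $o_P(l)$ runs. The rejection probability tends to 1.

(c) Project the likelihood ratio $E_v\prod_i\ell_v(x_i)$, minus 1, on the sums of functions of at most $L$ observations. By the Hoeffding decomposition and (A.17), the projection has squared norm

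$$\sum_{l=1}^L\binom{N'}{l}ED(u,v)^l\le\sum_{l=1}^L\big(CN'L^{j_0-1}p^{-j_0}\big)^l\to0.$$

The Cauchy–Schwarz inequality completes the proof. ∎

### Proof of Theorem 3

Choose $\sigma\in(w,1)$ with $1/\sigma>\rho$. Let $X_1,\dots,X_N$ be iid $N(0,I)$, and put $v=X_1/|X_1|$. Since $\varphi(x/\sigma)\le\varphi(x)$, the measure

$$\sigma\,N(0,I-(1-\sigma^2)vv^T)$$

is dominated by $N(0,I)$. Given $X_1$, we can therefore label each other observation as regular with probability $\sigma$, in such a way that the regular ones are iid from this thinner normal distribution. Regard the rest, together with $X_1$, as contaminants.

With probability tending to 1, there are at most $\varepsilon N$ contaminants and $d(X_1)=|X_1|/\sigma>\rho\chi_N$. By equivariance, the probability of (1) does not depend on $v$. Identifiers with observed masking radius at most $\rho$ would thus identify $X_1$ with probability tending to 1. The sample is clean, so this contradicts normalization. ∎
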